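\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\one}{\mathbf{1}}
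\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\wt}{\widetilde}

\title{Tracy--Widom distribution for the elliptical model\\ beyond the proportional regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the sample covariance matrix of $n$ elliptical observations $\xi_j\Sigma^{1/2}\bu_j\in\R^p$. The matrix $\Sigma$ is positive definite, and the directions $\bu_j$ are i.i.d.\ uniform on the sphere and independent of the nonzero radii $\xi_j$. Ding and Xie proved a Tracy--Widom law for this matrix when $p\asymp n$, the radii are i.i.d.\ and bounded, and the spectral edge is regular. We replace these hypotheses by one sufficient condition: an explicit effective dimension, computed from $\Sigma$ and the radii, tends to infinity. Conditionally on the radii, the largest eigenvalues, centered at the edge that the radii determine and explicitly scaled, then converge to the Airy$_1$ point process. For $\Sigma=I$, $p\to\infty$ and i.i.d.\ radii, we find the exact range of this conditional Tracy--Widom law in two cases. If $\xi^2\le l$ and $\P(l-\xi^2\le x)\asymp x^{d+1}$ with $-1<d<1$, it holds if and only if $p=o(n^{2/(d+1)})$. For multivariate $t$ data with $\nu>4$ degrees of freedom, it holds if and only if $p=o(n^{1-4/\nu})$. The proof combines a dimension-free local law at the edge with the loop equation characterization of Bourgade and Huang.
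\end{abstract}

\section{Introduction}

In principal component analysis, the fluctuations of the largest sample eigenvalues decide whether an observed component can be told apart from noise. For centered and suitably scaled observations $\mathbf y_1,\dots,\mathbf y_n\in\R^p$, the matrix in question is
\[
Q=\sum_{j=1}^n\mathbf y_j\mathbf y_j^*.
\]
The classical setting is $\mathbf y_j=\Sigma^{1/2}\z_j$, where $\z_j$ has independent entries. If $p\asymp n$, the largest eigenvalue then has a Tracy--Widom (TW) limit under moment and regularity conditions \cite{BPZ,DY18,EK07,Joh,LS}. For $\Sigma=I$, such limits are also known when $p/n$ tends to zero or infinity \cite{EK03,Pec}.

This paper concerns the elliptical model
\begin{equation}\label{eq:model}
\mathbf y_j=\xi_j\Sigma^{1/2}\bu_j,\qquad Q=\sum_{j=1}^n\xi_j^2\,\Sigma^{1/2}\bu_j\bu_j^*\Sigma^{1/2}.
\end{equation}
Here $\Sigma$ is deterministic and positive definite, the $\bu_j$ are i.i.d.\ uniform on $\mathbb S^{p-1}$, and the vector $\boldsymbol\xi=(\xi_j)$ of nonzero radii is independent of $(\bu_j)$.

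Wen, Xie, Yu and Zhou \cite{WXYZ} obtained a TW law for \eqref{eq:model} when the radii are nearly constant. Our starting point is the theorem of Ding and Xie \cite[Theorem 2.8]{DX}, in which the radii have fluctuations of order one and the centering is a random edge. It assumes that $p\asymp n$, that the spectrum of $\Sigma$ is bounded above and below, and that the radii are i.i.d.\ and bounded, with a power law at the upper end. It also needs conditions that keep the edge uniformly regular. Its proof is a comparison with the Gaussian separable model \cite{DY22,Yang}. For $p\asymp n$, unbounded radii and irregular edges lead to other limits \cite{DXYZ}.

More recently, Chen and Lyu \cite{CL} and Ma, Fan and Misiakiewicz \cite{MFM} proved TW laws for general observations whose quadratic forms concentrate. Ma, Yu and Zhou \cite{MYZ} allow the norms to have relative fluctuations of order $n^{-c}$, with a random centering. These results reach far beyond uniform directions, but they concern $p\asymp n$ and concentrated norms.

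We show that, for \eqref{eq:model}, the error of the TW approximation is controlled by a single number $N$, the effective dimension of Definition \ref{def:N}. The error tends to zero as $N\to\infty$, uniformly in $p$, $n$, $\Sigma$ and the radii (Theorem \ref{thm:main}). No relation between $p$ and $n$ is assumed separately, nor any bound on $\Sigma$ or the radii, and $N$ may grow arbitrarily slowly compared with $p$ and $n$. In the setting of \cite{DX}, $N$ is at least of order $n$. For $\Sigma=I$ and two families of i.i.d.\ radii, we also prove that the resulting range of dimensions is exact (Theorem \ref{thm:sharp}). To our knowledge, these are the first TW laws for elliptical data with non-concentrated radii outside the regime $p\asymp n$.

Section \ref{sec:main} defines the centering, the scale and $N$, and states the results. Section \ref{sec:pre} collects the tools, and Section \ref{sec:proof} contains the main proofs. The local law is proved in Appendix \ref{sec:local}.

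\section{Definitions and main results}\label{sec:main}

\subsection{The model and asymptotic laws}

The law of $(\bu_j)$ is rotation invariant, so we take $\Sigma=\diag(\sigma_1,\dots,\sigma_p)$ with $\sigma_1\ge\dots\ge\sigma_p>0$. The ordered squared radii are $\xi_{(1)}^2\ge\dots\ge\xi_{(n)}^2>0$. The eigenvalues of $Q$ are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_i=0$ for $i>p$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable, where $q$ is a positive integer. The symbol $\preceq$ denotes the semidefinite order.

Given the radii, the global spectrum of $Q$ is described by the system
\begin{equation}\label{eq:system}
\begin{gathered}
m_{1n}=\frac1p\sum_{i=1}^p\frac{\sigma_i}{-z(1+\sigma_im_{2n})},\qquad
m_{2n}=\frac1p\sum_{j=1}^n\frac{\xi_j^2}{-z(1+\xi_j^2m_{1n})},\\
m_n=\frac1p\sum_{i=1}^p\frac1{-z(1+\sigma_im_{2n})}.
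\end{gathered}
\end{equation}
Its solution $m_n(z)$ is the Stieltjes transform of a compactly supported probability measure; see \cite{DX,EK09,PS}, and \cite{CH} for an analysis of the support. We need only the right edge, which we parametrize as in the $S$-transform of free probability. For $t>0$, define $\alpha=\alpha(t)>\sigma_1$, $\beta=\beta(t)>\xi_{(1)}^2$ and the vectors $\ba=(a_i)$, $\bb=(b_j)$ by
\[
a_i=\frac{\sigma_i}{\alpha-\sigma_i},\qquad b_j=\frac{\xi_j^2}{\beta-\xi_j^2},\qquad \sum_{i=1}^pa_i=\sum_{j=1}^nb_j=t.
\]

\begin{lemma}\label{lem:edge}
There is exactly one $t_*>0$ at which $\|\ba\|\|\bb\|=t$. It minimizes $z(t):=t\alpha(t)\beta(t)/p$, and $\lambda_+:=z(t_*)$ is the right edge of the measure with Stieltjes transform $m_n$. Moreover, $m_{1n}(\lambda_+)=-1/\beta(t_*)$ and $m_{2n}(\lambda_+)=-1/\alpha(t_*)$.
\end{lemma}

\begin{proof}
Differentiation gives $\alpha'/\alpha=-1/(t+\|\ba\|^2)$ and $a_i'=a_i(1+a_i)/(t+\|\ba\|^2)$. Since $t\sum a_i^3\ge\|\ba\|^4$, we get $(\log\|\ba\|)'\ge1/t$. The same holds for $\bb$. Hence $\|\ba\|\|\bb\|/t$ is strictly increasing. It lies between $t/\sqrt{pn}$ and $t$, so it equals $1$ exactly once. The formula
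\[
\frac{z'}{z}=\frac{\|\ba\|^2\|\bb\|^2-t^2}{t(t+\|\ba\|^2)(t+\|\bb\|^2)}
\]
shows that $t_*$ is the minimizer.

For large real $z$, the system \eqref{eq:system} says that $m_{1n}=-1/\beta(t)$, $m_{2n}=-1/\alpha(t)$ and $z=z(t)$, where $t=-p(1+zm_n)$. The inverse of $z(\cdot)$ on $(0,t_*)$ is analytic on $(\lambda_+,\infty)$, and its derivative blows up at $\lambda_+$. Thus $\lambda_+$ is the largest singularity of $m_n$, which is the right edge.
\end{proof}

In particular, $\lambda_+$ is the centering used in \cite{DX}. From now on, $\alpha,\beta,\ba,\bb$ are evaluated at $t_*$.

\begin{definition}[Scale and effective dimension]\label{def:N}
Let $f=\ba/\|\ba\|$ and $h=\bb/\|\bb\|$, and put
\begin{equation}\label{eq:FH}
F_k=\sum_if_i^k,\qquad H_k=\sum_jh_j^k,\qquad \theta=(F_3+H_3)^{1/3},\qquad \epsilon=\frac{\max_{i,j}\{f_i,h_j\}}{\theta}.
\end{equation}
The scale and the effective dimension are
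\[
\gamma=\frac{\|\ba\|+\|\bb\|}{\lambda_+\theta},\qquad N=\epsilon^{-3}=\frac{\sum_if_i^3+\sum_jh_j^3}{\max_{i,j}\{f_i^3,h_j^3\}}.
\]
\end{definition}

The definition of $t_*$ gives
\begin{equation}\label{eq:ident}
F_2=H_2=1,\qquad F_1=\|\bb\|\le\sqrt p,\qquad H_1=\|\ba\|\le\sqrt n.
\end{equation}
For example, let $\Sigma=I$ and $\xi_j\equiv1$. Then $p\lambda_+=(\sqrt n+\sqrt p)^2$ and $p/\gamma=(\sqrt n+\sqrt p)(n^{-1/2}+p^{-1/2})^{1/3}$, the usual Wishart constants, and $N$ lies between $\min\{p,n\}$ and $2\min\{p,n\}$.

In general, $N$ can often be bounded without solving any equation. Define
\begin{align*}
k_\Sigma&=\#\{i:\sigma_1\le(1+n^{-1/2})\sigma_i\},& r_\Sigma&=\sigma_1\big(n/\tr\Sigma^2\big)^{1/2},\\
k_\xi&=\#\{j:\xi_{(1)}^2\le(1+p^{-1/2})\xi_j^2\},& r_\xi&=\xi_{(1)}^2\Big(p\Big/\sum\nolimits_j\xi_j^4\Big)^{1/2}.
\end{align*}

\begin{proposition}\label{prop:N}
(1) For all $p$, $n$, $\Sigma$ and radii,
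\[
27N\ge\max\big\{\min\{k_\Sigma,k_\xi\},\ (1-r_\xi)_+^3k_\Sigma,\ (1-r_\Sigma)_+^3k_\xi\big\}.
\]
(2) Suppose that $\tau\le p/n\le\tau^{-1}$, $\tr\Sigma\ge\tau p\sigma_1$ and $\sum_j\xi_j^2\ge\tau n\xi_{(1)}^2$ for some $\tau>0$. Then $N\ge c_\tau n\mathfrak d^3$, where $c_\tau>0$ depends only on $\tau$ and
\[
\mathfrak d=\min\big\{1+\sigma_1m_{2n}(\lambda_+),\ 1+\xi_{(1)}^2m_{1n}(\lambda_+)\big\}.
\]
\end{proposition}

\subsection{Main results}

Let $\cA_1>\cA_2>\cdots$ be the Airy$_1$ point process, that is, the limit of the rescaled largest eigenvalues of the GOE. Each $\cA_i$ has a continuous law. The distribution function of $\cA_1$ is the type-1 Tracy--Widom function, which we denote by $\mathrm{TW}_1$.

\begin{theorem}\label{thm:main}
For each $k\ge1$ there is a nonincreasing function $\delta_k:[1,\infty)\to[0,1]$, depending only on $k$ and tending to zero at infinity, with the following property. In the model \eqref{eq:model}, for all $p$, $n$, $\Sigma$ and $\boldsymbol\xi$,
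\[
\sup_{x\in\R^k}\Big|\P\big(\gamma(\lambda_i-\lambda_+)\le x_i,\ i\le k\,\big|\,\boldsymbol\xi\big)-\P(\cA_i\le x_i,\ i\le k)\Big|\le\delta_k(N).
\]
In particular, if $N\to\infty$ in probability along a sequence of models, then $(\gamma(\lambda_i-\lambda_+))_{i\le k}$ converges in distribution to $(\cA_i)_{i\le k}$.
\end{theorem}

We say that the \emph{conditional TW law} holds along a sequence of models if
\begin{equation}\label{eq:cond}
\sup_{x\in\R}\big|\P(\gamma(\lambda_1-\lambda_+)\le x\mid\boldsymbol\xi)-\mathrm{TW}_1(x)\big|\to0\quad\text{in probability}.
\end{equation}

\begin{theorem}\label{thm:sharp}
Let $n\to\infty$ and $p=p(n)\to\infty$, and let the radii be i.i.d.\ copies of $\xi$. The law of $\xi$ may depend on $n$, but $l,d,\nu$ and the constants implicit in $\asymp$ below do not.
\begin{itemize}
\item[(1)] Suppose that $0<\xi^2\le l$ and $\P(l-\xi^2\le x)\asymp x^{d+1}$ for $0<x\le l$, where $d>-1$. Suppose also that $k_\Sigma\to\infty$ or $\limsup r_\Sigma<1$. If
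\begin{equation}\label{eq:range1}
p=o(n^{2/(d+1)}),
\end{equation}
then $N\to\infty$ in probability. When $\Sigma=I$ and $d<1$, the conditional TW law holds if and only if \eqref{eq:range1} holds.
\item[(2)] Suppose that $\P(\xi^2>x)\asymp x^{-\nu/2}$ for $x\ge1$, where $\nu>4$, and that $k_\Sigma\to\infty$. If
\begin{equation}\label{eq:range2}
p=o(n^{1-4/\nu}),
\end{equation}
then $N\to\infty$ in probability. When $\Sigma=I$, the conditional TW law holds if and only if \eqref{eq:range2} holds.
\end{itemize}
\end{theorem}

\begin{remark}
We first compare with \cite{DX}. Under the assumptions made there, \cite[Lemma 3.2(3)]{DX} bounds $\mathfrak d$ below by a constant with probability $1-o(1)$. Proposition \ref{prop:N}(2) and the law of large numbers then give $N\ge cn$, so Theorem \ref{thm:main} contains their TW law. (With $\gamma_0$ as printed in \cite[(2.12)]{DX}, the factor that matches the Wishart constants is $\gamma_0p^{2/3}$ rather than $\gamma_0n^{2/3}$.) In the setting of Proposition \ref{prop:N}(2), it now suffices that $n^{1/3}\mathfrak d\to\infty$. For Gaussian data, $n^{-1/3}$ is the scale of the transition in \cite{BBP}.

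Second, we give some examples. Multiplying all radii by one constant changes neither $N$ nor $\gamma(\lambda_i-\lambda_+)$. For multivariate $t$ data we may therefore take $\xi^2=(\chi_p^2/p)/(\chi_\nu^2/\nu)$, with independent chi-square variables. This satisfies the tail condition in (2) uniformly in $p$. Indeed, $\chi_p^2/p$ has bounded moments and exceeds $1/2$ with probability bounded below. If $\sigma_1/\sigma_p$ is bounded and $p/n\to\infty$, then $r_\Sigma\to0$, so (1) needs no further condition on $\Sigma$. Theorem \ref{thm:main} also covers dependent radii.

Third, we state what is not proved. We obtain no rate for $\delta_k$, and we do not claim that $N\to\infty$ is necessary in general. The necessity statements concern $\Sigma=I$ and the conditional law \eqref{eq:cond}. Since our directions are uniform, our results do not contain those of \cite{CL,MFM,MYZ}.
\end{remark}

The proof of Theorem \ref{thm:main} rests on the theorem of Bourgade and Huang \cite{BH} that the edge loop equations characterize the Airy point process. Ma, Fan and Misiakiewicz \cite{MFM} have already used this route for sample covariance matrices with $p\asymp n$. The local laws used there and in \cite{DX} require a regular edge and lose a small power of $n$, which we cannot afford when $N$ grows slowly.

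Our main new tool, Proposition \ref{prop:barrier}, is a resolvent estimate with universal constants. We add the observations one at a time while moving a real barrier, and we observe that three resolvent traces form a closed system of approximate martingales. Moving a barrier under rank-one updates is the idea of Batson, Spielman and Srivastava \cite{BSS}, developed for random samples in \cite{CT,SV}. Following a characteristic up to a stopping time is borrowed from work on Dyson Brownian motion \cite{AH,HL}. We then derive the loop equations by carrying the leave-one-out expansion of \cite{SB} to third order.

\section{Preliminaries}\label{sec:pre}

First, we introduce an additive form of the model. Let $\x_j=\sqrt p\,\bu_j$. For any vectors $f\in(0,\infty)^p$ and $h\in(0,\infty)^n$, define $F_k,H_k,\theta,\epsilon$ by \eqref{eq:FH}, and set
\[
\Lambda=\diag(f_i),\quad P=\Lambda^{-1}+H_1I,\quad c_j=\frac1{h_j^{-1}+F_1},\quad S=\sum_{j=1}^nc_j\x_j\x_j^*,\quad \cH=\frac{S-P}{\theta}.
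\]
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\cH$. For the vectors of Definition \ref{def:N}, \eqref{eq:ident} gives $P=\|\ba\|\alpha\Sigma^{-1}$ and $c_j=\xi_j^2/(\|\bb\|\beta)$. In that case
\begin{equation}\label{eq:QS}
Q=\lambda_+P^{-1/2}SP^{-1/2}.
\end{equation}
We shall need slightly more general vectors.

\begin{assumption}\label{ass:add}
We are given a sequence of deterministic $(p,n,f,h)$ along which
\[
\epsilon\to0,\qquad\theta\to0,\qquad H_2=1,\qquad F_2=1+o(\theta^2).
\]
\end{assumption}

Estimates under this assumption are meant for all sufficiently late terms of the sequence. H\"older's inequality gives $F_1\le\sqrt{pF_2}$ and $F_2\le p^{1/3}F_3^{2/3}$. Therefore
\begin{equation}\label{eq:p}
F_1\le2\sqrt p,\qquad \theta^{-3}\le2\sqrt p.
\end{equation}

Second, we recall the characterization of the Airy$_1$ process. A Nevanlinna function is a holomorphic map $s:\CC_+\to\CC_+\cup\R$, extended by $s(\bar w)=\overline{s(w)}$. It has a representation
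\[
s(w)=b+cw+\int\Big(\frac1{x-w}-\frac x{1+x^2}\Big)\,\mathrm d\mu(x),\qquad b\in\R,\ c\ge0.
\]
It is called \emph{particle-generated} if $\mu$ is a locally finite sum of unit point masses. For $\psi$ holomorphic on $\CC\setminus\R$, write
\begin{equation}\label{eq:dd}
\psi[w,z]:=\partial_z\frac{\psi(w)-\psi(z)}{w-z}=\frac1{2\pi\mathrm i}\oint\frac{\psi(\zeta)\,\mathrm d\zeta}{(\zeta-w)(\zeta-z)^2}.
\end{equation}
The integral is over a cycle in $\CC\setminus\R$ that winds once around $w$ and $z$, and it also defines $\psi[w,w]$.

\begin{theorem}[Bourgade and Huang {\cite[Lemma 2.1 and Theorem 1.11]{BH}}]\label{thm:BH}
(1) If particle-generated Nevanlinna functions converge locally uniformly, then the limit is particle-generated and the measures converge vaguely.

(2) Let $s$ be a random particle-generated Nevanlinna function whose values have finite moments of all orders. Suppose that for all $k\ge1$ and $w_1,\dots,w_k\in\CC\setminus\R$,
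\begin{equation}\label{eq:loop}
\E\Big[\big(s(w_1)^2+s'(w_1)-w_1\big)\prod_{l=2}^ks(w_l)\Big]+2\sum_{l=2}^k\E\Big[s[w_1,w_l]\prod_{i\ne1,l}s(w_i)\Big]=0.
\end{equation}
Then the poles of $s$ have the law of the Airy$_1$ point process.
\end{theorem}

Third, we state the local law. For $w\in\CC\setminus\R$ and a real $p\times p$ matrix $B$, let
\[
G(w)=(w-\cH)^{-1},\qquad m_B(w)=\tr B\big(G(w)-\theta\Lambda\big),\qquad m=m_I.
\]
With this sign convention, $-m$ is a particle-generated Nevanlinna function with poles $\mu_i$. The letter $\bD$ always denotes a fixed compact subset of $\CC\setminus\R$.

\begin{theorem}\label{thm:local}
Under Assumption \ref{ass:add}, there are events $\Omega$ such that, for every $q$, every $\bD$ and every deterministic $B\succeq0$,
\[
\P(\Omega^c)\le C_q\theta^q,\qquad \sup_{w\in\bD}\|\one_\Omega\,m_B(w)\|_q\le C_{q,\bD}\tr B\Lambda^2.
\]
Moreover, $\lim_{K\to\infty}\limsup\P(\mu_1>K)=0$.
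\end{theorem}

\section{Main technical proofs}\label{sec:proof}

The central step is the edge limit of the additive model.

\begin{proposition}\label{prop:airy}
Under Assumption \ref{ass:add}, $(\mu_i)_{i\le k}$ converges in distribution to $(\cA_i)_{i\le k}$ for every fixed $k$.
\end{proposition}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Define $\delta_k(N_0)$ as the supremum of the left side over all models with deterministic radii and $N\ge N_0$. It suffices to prove convergence in distribution along every sequence of such models with $N\to\infty$. Uniformity in $x$ then follows, because the limiting distribution function is continuous. Since $\theta^3\le\epsilon\theta(F_2+H_2)=2\epsilon\theta$, Assumption \ref{ass:add} holds.

Put $L=F_1+H_1$. For $y\in\R$, let $\eta=y\theta/L$, and let $\mu_1(y)\ge\mu_2(y)\ge\cdots$ be the eigenvalues of
\[
\cH(y)=\theta^{-1}\big(S-(1+\eta)P\big)+yI.
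\]
By \eqref{eq:QS} and Sylvester's law of inertia,
\begin{equation}\label{eq:inertia}
\gamma(\lambda_i-\lambda_+)\le y\iff\lambda_i\le(1+\eta)\lambda_+\iff\mu_i(y)\le y.
\end{equation}

We claim that $(\mu_i(y))_{i\le k}$ converges in distribution to $(\cA_i)_{i\le k}$ for each fixed $y$. From $1=F_2^2\le F_1F_3$ we get $\eta=O(\theta^4)$, and clearly $\eta F_1=O(\theta)$. For $|v|\le1$, set
\[
\omega=\eta F_1+v\theta,\qquad f_i'=\frac{f_i}{1+\eta-\omega f_i}=f_i\big(1+O(\theta^4+\theta f_i)\big).
\]
Let primes denote the quantities built from $(f',h)$. Expanding in $\omega$ gives
\[
F_1'-F_1=-\frac{\eta F_1}{1+\eta}+\frac{\omega}{(1+\eta)^2}+O(\omega^2F_3)=v\theta+O(\theta^5).
\]
By continuity we can choose $v=O(\theta^4)$ with $F_1'=F_1$, and then $S'=S$. We also have $F_2'=1+O(\theta^4)$ and $\theta'/\theta\to1$, so $(f',h)$ satisfies Assumption \ref{ass:add}. Finally,
\[
(1+\eta)P=P'+(\omega+\eta H_1)I=P'+\theta(y+v)I.
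\]
Hence $\cH(y)=(\theta'/\theta)\cH'-vI$, and the claim follows from Proposition \ref{prop:airy}.

It remains to compare different values of $y$. As $\cH(y)$ is affine in $y$, the sum $\Psi_i(y)=\mu_1(y)+\dots+\mu_i(y)$ is convex. For $K>|y|$ this yields
\[
|\Psi_i(y)-\Psi_i(0)|\le\frac{|y|}K\max_\pm|\Psi_i(\pm K)-\Psi_i(0)|.
\]
The variables $\Psi_i(\pm K)$ and $\Psi_i(0)$ have the same limit law, which does not depend on $K$. Taking $K$ large shows that $\Psi_i(y)-\Psi_i(0)\to0$ in probability. Thus $\mu_i(x_i)-\mu_i(0)\to0$ in probability for each $i\le k$. Together with \eqref{eq:inertia} and Proposition \ref{prop:airy}, this proves the theorem.
\end{proof}

\subsection{Proof of Proposition \ref{prop:airy}}

A \emph{test variable} is a random variable
\[
\Phi=\varphi\big(m(w_1),\dots,m(w_k)\big),
\]
where $k\ge1$, the points $w_l\in\CC\setminus\R$ and the function $\varphi\in C_c^\infty(\CC^k)$ are fixed. For $l\le k$, put $w_{k+l}=\bar w_l$. Let $\Phi_l$ and $\Phi_{k+l}$ be the test variables given by the Wirtinger derivatives $\partial_l\varphi$ and $\bar\partial_l\varphi$. For a point $w$ and a random holomorphic function $\psi$, define
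\[
\cL(\psi)=\E\big[\Phi\,\big(m(w)\psi(w)-\psi'(w)\big)\big]+2\sum_{l=1}^{2k}\E\big[\Phi_l\,\psi[w,w_l]\big].
\]
This is linear in $\psi$. Also write $\upsilon=H_3/\theta^3\in[0,1]$ and $\langle B\rangle=\theta^3\tr B\Lambda$. The next lemma is proved in Section \ref{sec:key}.

\begin{lemma}\label{lem:key}
Suppose that Assumption \ref{ass:add} holds, and let $\Phi$ be a test variable. The following estimates hold uniformly in $w\in\bD$ and in deterministic diagonal matrices $B$ with $0\preceq B\preceq\theta^{-3}\Lambda$. The numbers $\langle B\rangle$, $\cL(m)$ and $\cL(m_B)$ are $O(1)$, and
\begin{equation}\label{eq:key}
\E\Big[\Phi\Big(\theta\,m_{B\Lambda^{-1}}(w)+\langle B\rangle\big(w-\theta^{-2}m(w)\big)\Big)\Big]=\cL(m_B)+\upsilon\langle B\rangle\cL(m)+O(\theta+\epsilon).
\end{equation}
\end{lemma}

We shall also use a deterministic bound. For fixed $K$,
\begin{equation}\label{eq:harnack}
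|m(w_1)|\le K\quad\Longrightarrow\quad\sup_{w\in\bD}\big(\|G(w)\|_F+|m(w)|\big)\le C.
\end{equation}
Indeed, $\|G(w_1)\|_F^2=|\Im m(w_1)|/|\Im w_1|$ and $\|G(w)\|_F\le C\|G(w_1)\|_F$, while $m(w)-m(w_1)=(w_1-w)\tr G(w)G(w_1)$. The argument applies to any real symmetric matrix in place of $\cH$.

\begin{proof}[\bf Proof of Proposition \ref{prop:airy}]
Take first $B=B_1:=\theta^{-3}\Lambda$. Then $\theta m_{B\Lambda^{-1}}=\theta^{-2}m$ and $\langle B\rangle=F_2=1+o(\theta^2)$. Since $\Phi m(w)$ is bounded by \eqref{eq:harnack}, equation \eqref{eq:key} becomes
\begin{equation}\label{eq:first}
w\,\E\Phi=\cL(m_{B_1}+\upsilon m)+o(1).
\end{equation}
Next take $B=\epsilon^{-1}\theta^{-4}\Lambda^2$, which is admissible because $\Lambda\preceq\epsilon\theta I$. Now $\theta m_{B\Lambda^{-1}}=m_{B_1}/\epsilon$ and $\theta^{-2}\langle B\rangle=(1-\upsilon)/\epsilon$. All other terms in \eqref{eq:key} are $O(1)$. With $\psi=m_{B_1}-(1-\upsilon)m$, we obtain
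\begin{equation}\label{eq:second}
\sup_{z\in\bD}\big|\E[\Phi\,\psi(z)]\big|=O(\epsilon)
\end{equation}
for every test variable $\Phi$ and every $\bD$.

For fixed $w$, the product $\Phi m(w)$ is again a test variable, since by \eqref{eq:harnack} we may insert a smooth cutoff in $m(w)$ without changing it. Apply \eqref{eq:second} to $\Phi m(w)$, $\Phi$ and $\Phi_l$, and use Cauchy's formula and \eqref{eq:dd}. This gives $\cL(\psi)=O(\epsilon)$. Therefore \eqref{eq:first} implies
\begin{equation}\label{eq:approx}
\cL(m)-w\,\E\Phi\to0.
\end{equation}

We now pass to the limit. The Nevanlinna functions with $|s(\mathrm i)|\le K$ form a compact set for locally uniform convergence. By Theorem \ref{thm:local} with $B=I$, the functions $-m$ are therefore tight. Let $s$ be a subsequential limit in law. By Skorokhod's representation and Theorem \ref{thm:BH}(1), $s$ is particle-generated, and along the subsequence $\sum_i\delta_{\mu_i}$ converges in law to its measure in the vague topology. By Theorem \ref{thm:local} and Fatou's lemma, all moments of $s(w)$ are bounded on compact sets. By Cauchy's formula, the same holds for $s'$ and $s[\cdot,\cdot]$.

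The left side of \eqref{eq:approx} is the expectation of a bounded continuous functional of the Nevanlinna function $-m$. Hence it vanishes when $m$ is replaced by $-s$. Choose $w=w_1$ and $\varphi(\zeta)=\chi(\zeta/K)\prod_{l=2}^k\zeta_l$, where $\chi\in C_c^\infty(\CC^k)$ equals $1$ near the origin. Let $K\to\infty$. Dominated convergence gives \eqref{eq:loop}, multiplied by $(-1)^{k-1}$.

By Theorem \ref{thm:BH}(2), the whole sequence $\sum_i\delta_{\mu_i}$ converges vaguely in law to the Airy$_1$ process. This process has infinitely many points, and by the last assertion of Theorem \ref{thm:local} no eigenvalue escapes to $+\infty$. Hence the $k$ largest points converge in distribution.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}\label{sec:key}

The bound $B\preceq\theta^{-3}\Lambda$ gives
\[
\langle B\rangle\le2,\qquad\tr B\Lambda^2\le1,\qquad\|B\|\le\theta^{-2},\qquad\|B\|_F\le2\theta^{-3}.
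\]
Write $T=\tr BG=\theta^{-2}\langle B\rangle+m_B$. If $|m(w_1)|\le K$, then $|m_B(w)|\le C\theta^{-3}$ by \eqref{eq:harnack}. We use this bound on $\Omega^c$ and Theorem \ref{thm:local} on $\Omega$. For all fixed $K$, $q$ and $\bD$, we get
\begin{equation}\label{eq:apriori}
\sup_{w\in\bD}\big\|\one(|m(w_1)|\le K)\,m_B(w)\big\|_q\le C.
\end{equation}
With \eqref{eq:harnack} and Cauchy's formula, this shows that $\cL(m)$ and $\cL(m_B)$ are $O(1)$.

\medskip\noindent\emph{Step 1: an exact identity.}
Put $g_j=h_j/\theta$, so that
\begin{equation}\label{eq:g}
g_j\le\epsilon,\qquad\sum_jg_j^2=\theta^{-2},\qquad\sum_jg_j^3=\upsilon,\qquad\sum_jg_j^4\le\epsilon.
\end{equation}
Fix $j$, and write $g=g_j$, $\x=\x_j$ and $Z(A)=\x^*A\x-\tr A$. Let $\E_j$ be the expectation over $\x$. A tilde means that $\cH$ is replaced by $\cH-\theta^{-1}c_j\x\x^*$, with all deterministic parameters unchanged. Quantities with a tilde are independent of $\x$. Since $\theta/c_j=1/g+\theta F_1$, the Sherman--Morrison formula gives
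\begin{equation}\label{eq:SM}
G=\wt G+\kappa\wt G\x\x^*\wt G,\qquad\frac{c_j}\theta\x^*G=\kappa\x^*\wt G,\qquad\kappa=\frac g{1-g\Delta},\qquad\Delta=\wt m+Z(\wt G).
\end{equation}
Let $Y=Z(\wt GB)$ and $v=\x^*\wt GB\wt G\x$. Then $T-\wt T=m_B-\wt m_B=\kappa v$, and hence
\[
J_j:=\frac{c_j}\theta\x^*GB\x-gT=\kappa Y-\kappa^2v+(\kappa-g)T.
\]
Multiply $(w+P/\theta)G=I+SG/\theta$ by $B$ and take the trace. This gives
\begin{equation}\label{eq:exact}
\theta^{-1}m_{B\Lambda^{-1}}+wT=\sum_jJ_j.
\end{equation}

\medskip\noindent\emph{Step 2: sizes of the terms.}
Since $|\kappa|^{-1}\ge|\Im\Delta|=|\Im w|\,\|\wt G\x\|^2$, we have $|m-\wt m|\le1/|\Im w|$. Consequently, for a large fixed $K$, the variables $\Phi,\Phi_l,\wt\Phi,\wt\Phi_l$ all vanish outside the event $\Xi=\{|\wt m(w_1)|\le K\}$. This event is independent of $\x$, and $m(w_1)$ is bounded on it.

In the rest of this proof, $X=O(a)$ means that $\|\one_\Xi X\|_q\le C_qa$ for every fixed $q$. The bounds are uniform in $j$, in $B$, and in the spectral parameter on compact subsets of $\CC\setminus\R$. They may be multiplied, by H\"older's inequality.

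By \eqref{eq:harnack}, $\wt m$ and $\|\wt G\|_F$ are bounded on $\Xi$. Lemmas \ref{lem:sphere} and \ref{lem:den} then give $\Delta=O(1)$ and $\kappa=O(g)$. Iterating $\kappa=g+g\Delta\kappa$, we find
\begin{equation}\label{eq:kappa}
\kappa=g+g^2\Delta+g^3\Delta^2+O(g^4),\qquad m=\wt m+g\,\x^*\wt G^2\x+O(g^2).
\end{equation}
With $\wt G_l=\wt G(w_l)$, Taylor's formula yields
\begin{equation}\label{eq:Phi}
\Phi=\wt\Phi+g\sum_l\wt\Phi_l\,\x^*\wt G_l^2\x+O(g^2),\qquad\Phi_l=\wt\Phi_l+O(g).
\end{equation}

The trace norm of $\wt GB\wt G$ is at most $\tr B|\wt G|^2=|\Im\wt m_B|/|\Im w|$. On $\Xi$, the same two lemmas therefore give
\[
\E_j|m_B-\wt m_B|=\E_j|\kappa v|\le Cg|\wt m_B|\le\tfrac12|\wt m_B|.
\]
Thus $|\wt m_B|\le2\E_j|m_B|$ on $\Xi$, and \eqref{eq:apriori} shows that $\wt m_B=O(1)$. Since $\|\wt GB\|_F^2\le\theta^{-2}\tr B|\wt G|^2$, it follows that
\begin{equation}\label{eq:sizes}
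v=O(1),\qquad m_B=\wt m_B+O(g),\qquad Y=O(\theta^{-1}).
\end{equation}
By the spectral theorem,
\[
\tr B\wt G^2=-\wt m_B',\qquad\tr B\wt G\wt G_l^2=\wt m_B[w,w_l],
\]
and likewise with $I$ in place of $B$. By Cauchy's formula, these quantities are $O(1)$, and they change by $O(g)$ when the tildes are removed.

By \eqref{eq:p}, the traces of $\wt G$, $\wt G_l^2$ and $\wt GB$ are $O(\theta\sqrt p)$, and $1/p\le4\theta^6$. The covariance formula \eqref{eq:cov} therefore gives
\begin{equation}\label{eq:cov2}
\E_j[Z(A)Z(A')]=2\tr AA'+O(\theta^2),\qquad A\in\{\wt G,\wt G_l^2\},\quad A'\in\{\wt G,\wt GB\}.
\end{equation}

\medskip\noindent\emph{Step 3: expectations.}
By \eqref{eq:kappa} and \eqref{eq:Phi},
\[
\kappa\Phi=g\wt\Phi+g^2\Big(\wt\Phi\Delta+\sum_l\wt\Phi_l\,\x^*\wt G_l^2\x\Big)+O(g^3).
\]
Multiply by $Y$, use $\E_jY=0$, \eqref{eq:sizes} and \eqref{eq:cov2}, and remove the tildes. We obtain
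\begin{equation}\label{eq:t1}
\E[\Phi\kappa Y]=2g^2\,\E\Big[-\Phi m_B'+\sum_l\Phi_l\,m_B[w,w_l]\Big]+O(g^2\theta^2+g^3\theta^{-1}).
\end{equation}
Since $\E_jv=-\wt m_B'$, we also have
\begin{equation}\label{eq:t2}
-\E[\Phi\kappa^2v]=g^2\,\E[\Phi m_B']+O(g^3).
\end{equation}
For the last term of $J_j$, note that \eqref{eq:kappa} implies
\begin{equation}\label{eq:kg}
\kappa-g=g^2m+g^2Z(\wt G)+g^3\big(\Delta^2-\x^*\wt G^2\x\big)+O(g^4).
\end{equation}
As $\Phi m_B=\wt\Phi\wt m_B+O(g)$ and $\E_jZ(\wt G)=0$, this gives
\begin{equation}\label{eq:t3}
\E[\Phi(\kappa-g)m_B]=g^2\,\E[\Phi\,m\,m_B]+O(g^3).
\end{equation}
Moreover, \eqref{eq:Phi} and \eqref{eq:cov2} give
\begin{align*}
\E_j[\Phi Z(\wt G)]&=2g\sum_l\wt\Phi_l\,\wt m[w,w_l]+O(g\theta^2+g^2),\\
\E_j\big[\Delta^2-\x^*\wt G^2\x\big]&=\wt m^2+2\tr\wt G^2-\tr\wt G^2+O(\theta^2)=\wt m^2-\wt m'+O(\theta^2).
\end{align*}
Inserting these into \eqref{eq:kg}, we get
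\begin{equation}\label{eq:t4}
\E[\Phi(\kappa-g)]=g^2\,\E[\Phi m]+g^3\cL(m)+O(g^3\theta^2+g^4).
\end{equation}

The main terms of \eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:t3} add up to $g^2\cL(m_B)$. Adding $\theta^{-2}\langle B\rangle$ times \eqref{eq:t4}, we arrive at
\[
\theta^2\E[\Phi J_j]=\theta^2g_j^2\cL(m_B)+\langle B\rangle\big(g_j^2\,\E[\Phi m]+g_j^3\cL(m)\big)+O(\theta^4g_j^2+\theta g_j^3+g_j^4).
\]
Sum over $j$ using \eqref{eq:g}. The total error is $O(\theta+\epsilon)$. Since $\theta^2\E[\Phi T]=\langle B\rangle\E\Phi+O(\theta^2)$, the identity \eqref{eq:exact} now gives \eqref{eq:key}. \qed

\subsection{Proofs of Proposition \ref{prop:N} and Theorem \ref{thm:sharp}}

When the radii are fixed, we label them so that $\xi_1^2\ge\dots\ge\xi_n^2$. Then $f_1$ and $h_1$ are the largest entries of $f$ and $h$.

\begin{proof}[\bf Proof of Proposition \ref{prop:N}]
(1) By \eqref{eq:ident}, $a_1\le\sqrt n$. For every index $i$ counted by $k_\Sigma$,
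\[
a_i^{-1}=\alpha/\sigma_i-1\le(1+a_1^{-1})(1+n^{-1/2})-1\le3a_1^{-1}.
\]
Hence $27F_3\ge k_\Sigma f_1^3$, and in the same way $27H_3\ge k_\xi h_1^3$. This proves the first bound.

Suppose that $r_\xi<1$. From $p\ge\|\bb\|^2\ge\beta^{-2}\sum_j\xi_j^4$ we get $\xi_1^2/\beta\le r_\xi$, so $b_1\le(1-r_\xi)^{-1}$. Since $f_1F_1\ge F_2=1$, we have $h_1=b_1/F_1\le f_1/(1-r_\xi)$. Thus $N\ge(1-r_\xi)^3F_3/f_1^3$, which gives the second bound. The third follows by exchanging the roles of $\ba$ and $\bb$.

(2) We have $\alpha(t)\le\sigma_1(1+p/t)$ and $\beta(t)\le\xi_1^2(1+n/t)$. Evaluating $z(t)$ at $t=\sqrt{pn}$ gives $p\lambda_+\le\sigma_1\xi_1^2(\sqrt p+\sqrt n)^2$. On the other hand, $t_*\alpha\ge\tr\Sigma$ and $t_*\beta\ge\sum_j\xi_j^2$. Therefore $t_*=(t_*\alpha)(t_*\beta)/(p\lambda_+)\ge cn$, with $c=c(\tau)>0$.

Let $u=\min\{\|\ba\|,\|\bb\|\}$. Then $u^2\ge t_*^2/\max\{p,n\}\ge c_\tau n$. The inequalities $F_1F_3\ge1$ and $H_1H_3\ge1$ give $\theta^3\ge1/u$. Lemma \ref{lem:edge} gives $a_1,b_1\le1/\mathfrak d$, so $f_1,h_1\le1/(u\mathfrak d)$. Hence $N\ge u^2\mathfrak d^3$.
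\end{proof}

For necessity, we show that one isolated radius destroys the TW law. When $\xi_{(1)}^2>\xi_{(2)}^2$, put
\[
\Gamma=\sum_{j\ge2}\Big(\frac{\xi_{(j)}^2}{\xi_{(1)}^2-\xi_{(j)}^2}\Big)^2.
\]

\begin{lemma}\label{lem:conv}
Let $\Sigma=I$ and let the radii be deterministic. If $p\to\infty$ and $\Gamma/p\to0$, then $\gamma(\lambda_1-\lambda_+)\to-2$ in probability.
\end{lemma}

\begin{proof}
Here $f_i=p^{-1/2}$, $\|\bb\|=F_1=\sqrt p$ and $P=(F_1+H_1)I$. By \eqref{eq:QS}, $\gamma(\lambda_1-\lambda_+)=\mu_1$. Since $\beta>\xi_1^2$, we have $\sum_{j\ge2}h_j^2\le\Gamma/p\to0$. Thus $h_1\to1$ and $\theta\to1$.

Fix $\omega\in\R$. Let $M=(\sqrt p+\omega)^{-1}I$ and $\omega'=\sqrt p-\tr M=\omega+o(1)$. For $j\ge2$, let $g_j=h_j/(1+\omega'h_j)$, so that $1/g_j+\tr M=1/c_j$. Set $z=\omega-H_1+\sum_{j\ge2}g_j=\omega-1+o(1)$. Then
\[
zI-\theta\cH=A-c_1\x_1\x_1^*,\qquad A=M^{-1}+\sum_{j\ge2}(g_jI-c_j\x_j\x_j^*).
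\]
Proposition \ref{prop:barrier} applies to $A$, with $\rho\to1$ and $\varsigma\to0$. So with probability $1-o(1)$, the matrix $A$ is positive definite, $\tr A^{-1}=\sqrt p-\omega+o(1)$ and $\tr A^{-2}=1+o(1)$. For such $A$, formula \eqref{eq:cov} shows that the variance of $\x_1^*A^{-1}\x_1$ over $\x_1$ is $o(1)$. Therefore
\[
c_1^{-1}-\x_1^*A^{-1}\x_1\to1+\omega\quad\text{in probability}.
\]
For positive definite $A$, the left side is positive exactly when $A-c_1\x_1\x_1^*$ is positive definite. Hence $\P(\theta\mu_1<z)$ tends to $1$ if $\omega>-1$, and to $0$ if $\omega<-1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:sharp}]
\emph{Sufficiency.} In case (1), $k_\xi$ is at least the number of $j$ with $\xi_j^2\ge l/(1+p^{-1/2})$. This number is binomial, and its mean is of order $np^{-(d+1)/2}$, which tends to infinity. So $k_\xi\to\infty$ in probability.

In case (2), $n^{-2/\nu}\xi_{(1)}^2$ is tight, and $\sum_j\xi_j^4\ge\#\{j:\xi_j^2>1\}\ge cn$ with probability $1-o(1)$. So \eqref{eq:range2} implies that $r_\xi\to0$ in probability.

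In both cases Proposition \ref{prop:N}(1) gives $N\to\infty$ in probability, and Theorem \ref{thm:main} gives \eqref{eq:cond}. For $\Sigma=I$, the hypothesis on $\Sigma$ holds because $k_\Sigma=p$.

\emph{Necessity.} Let $\Sigma=I$. A point mass has Kolmogorov distance at least $1/2$ from any continuous law. By Lemma \ref{lem:conv}, there is therefore a $\delta>0$ such that the supremum in \eqref{eq:cond} is at least $1/4$ whenever $p\ge1/\delta$ and $\Gamma\le\delta p$. It suffices to show that $\P(\Gamma\le\delta p)$ does not tend to zero. Below, $K\ge2$ is fixed, $n$ is large, and $C$ does not depend on $K$.

In case (1), let $u=n^{-1/(d+1)}$ and $\zeta_j=l-\xi_j^2$. If \eqref{eq:range1} fails, then $p\ge cu^{-2}$ along a subsequence. Let $\mathcal B$ be the event that one $\zeta_j$ is at most $u$ and all others exceed $Ku$. Then
\[
\P(\mathcal B)=n\,\P(\zeta_1\le u)\,\P(\zeta_1>Ku)^{n-1}\ge c_K>0.
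\]
On $\mathcal B$, the other indices satisfy $\xi_{(1)}^2-\xi_j^2\ge\zeta_j/2$. As $d<1$,
\[
\E[\Gamma\mid\mathcal B]\le Cn\,\E[\zeta_1^{-2};\zeta_1>Ku]\le Cn\int_{Ku}^\infty x^{d-2}\,\mathrm dx\le CK^{d-1}u^{-2}.
\]

In case (2), let $u=n^{2/\nu}$. If \eqref{eq:range2} fails, then $p\ge cnu^{-2}$ along a subsequence. Let $\mathcal B$ be the event that one $\xi_j^2$ exceeds $Ku$ and all others are at most $u$. Again $\P(\mathcal B)\ge c_K>0$. Since $\E\xi^4\le C$, we have $\E[\Gamma\mid\mathcal B]\le CK^{-2}nu^{-2}$.

In either case we can choose $K$ so that $\E[\Gamma\mid\mathcal B]\le\delta p/2$ along the subsequence. Markov's inequality then gives $\P(\Gamma\le\delta p)\ge c_K/2$.
\end{proof}

\appendix

\section{Proof of the local law}\label{sec:local}

\subsection{Basic tools and auxiliary lemmas}

Let $\x$ be uniform on the sphere of radius $\sqrt p$. For a deterministic complex matrix $A$, write $Z(A)=\x^*A\x-\tr A$. The first lemma is standard.

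\begin{lemma}\label{lem:sphere}
We have $\E Z(A)=0$ and $\|Z(A)\|_q\le C_q\|A\|_F$. If $A=A^\top$, then
\begin{equation}\label{eq:cov}
\E[Z(A)Z(A')]=\frac{2p}{p+2}\tr AA'-\frac2{p+2}\tr A\,\tr A'.
\end{equation}
If $B\succeq0$ is real and $\tr B\ge4q\|B\|>0$, then $\|(\x^*B\x)^{-1}\|_q\le C_q/\tr B$.
\end{lemma}

\begin{proof}
Write $\x=\sqrt p\,\z/\|\z\|$ with $\z$ standard Gaussian. Then $\x$ is independent of $\|\z\|$, and $\x^*A\x=\E[\z^*A\z\mid\x]$. The first two claims follow from Jensen's inequality and the moment bound for Gaussian quadratic forms. Formula \eqref{eq:cov} follows from Wick's formula and $\E\|\z\|^4=p(p+2)$.

For the last claim, assume that $\tr B=1$. The eigenvalues of $B$ are then at most $1/(4q)$. By concavity of the logarithm,
\[
\E e^{-t\z^*B\z}=\det(I+2tB)^{-1/2}\le\big(1+t/(2q)\big)^{-2q},\qquad t\ge0.
\]
Integration against $t^{q-1}\,\mathrm dt$ bounds $\E(\z^*B\z)^{-q}$, and Jensen's inequality transfers the bound to $\x$.
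\end{proof}

\begin{lemma}\label{lem:den}
Let $G=(w-W)^{-1}$ with $W$ deterministic, real and symmetric. Let $m\in\CC$ satisfy $\Im m=\Im\tr G$, and put $\Delta=m+Z(G)$. Suppose that $|m|$, $\|G\|_F$ and $1/|\Im w|$ are at most $K$. Then there are $C,g_0>0$, depending only on $K$ and $q$, such that $\|(1-g\Delta)^{-1}\|_q\le C$ for $0<g\le g_0$.
\end{lemma}

\begin{proof}
By rotation invariance, take $G=\diag(G_i)$ with $|G_1|\ge|G_2|\ge\cdots$. Let $k=\min\{p,8q\}$, and obtain $G^\circ$ from $G$ by setting the first $k$ entries to zero. Put $U=\sum_{i\le k}x_i^2$ and $V=\|G\x\|^2$, where the $x_i$ are the coordinates of $\x$. Then
\[
|\Im\Delta|\ge V/K,\qquad|\Delta|\le(k+1)K+\sqrt{UV}+|Z(G^\circ)|.
\]
Take $g_0=1/(4(k+1)K)$. If $g|\Delta|\le1/2$, then $|1-g\Delta|^{-1}\le2$. Otherwise $1\le32g^2(UV+|Z(G^\circ)|^2)$, and so
\[
|1-g\Delta|^{-1}\le\frac K{gV}\le32Kg\Big(U+\frac{|Z(G^\circ)|^2}V\Big).
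\]
The moments of $U$ are bounded by Lemma \ref{lem:sphere}. If $G^\circ\ne0$, let $B=\diag(\min\{|G_i|,|G_k|\}^2)$. Then $V\ge\x^*B\x$, $\tr B\ge8q\|B\|$ and $\tr B\ge\|G^\circ\|_F^2$. Lemma \ref{lem:sphere} gives $\|Z(G^\circ)\|_{4q}^2\|V^{-1}\|_{2q}\le C$, and H\"older's inequality finishes the proof.
\end{proof}

\subsection{A dimension-free resolvent estimate}

\begin{proposition}\label{prop:barrier}
Let $M$ be a deterministic real positive definite matrix, and let $g_1,\dots,g_n>0$ be deterministic. Define
\[
\rho_0=\frac1{\tr M^2},\qquad\rho=\rho_0-\sum_jg_j^2,\qquad\varsigma^3=\rho_0^3\tr M^3+\sum_jg_j^3,
\]
\[
A=M^{-1}+\sum_{j=1}^n\Big(g_jI-\frac{\x_j\x_j^*}{g_j^{-1}+\tr M}\Big).
\]
Suppose that $\rho>0$. Then there is an event $\cE$, with $\P(\cE^c)\le C_q(\varsigma^2/\rho)^q$ for every $q$, on which $A$ is positive definite and
\begin{equation}\label{eq:b1}
|\tr(A^{-1}-M)|\le\varsigma/\rho,\qquad|\tr A^{-2}-1/\rho|\le\varsigma^2/\rho^2.
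\end{equation}
Moreover, for every deterministic real $B\succeq0$,
\begin{equation}\label{eq:b2}
\Big\|\one_\cE\Big(\rho\tr BA^{-2}+\sqrt\rho\,|\tr B(A^{-1}-M)|\Big)\Big\|_q\le C_q\,\rho_0\tr BM^2.
\end{equation}
The constants $C_q$ depend only on $q$.
\end{proposition}

\begin{proof}
Replacing $(M,g_j)$ by $(\varsigma M,g_j/\varsigma)$ divides $A$ by $\varsigma$, and divides $\rho_0$ and $\rho$ by $\varsigma^2$. We may therefore assume that $\varsigma=1$. In particular, $\sum_jg_j^3\le1$. We may also assume that $\rho\ge2$, since otherwise $\cE=\emptyset$ will do.

\medskip\noindent\emph{Step 1: the process.}
Let $\rho_k=\rho_0-\sum_{j\le k}g_j^2$. Starting from $R_0=M$, define positive definite matrices $R_k$ by
\[
\bar R=(R_{k-1}^{-1}+g_kI)^{-1},\qquad\Delta=\x_k^*\bar R\x_k-\tr M,\qquad R_k=\bar R+\kappa\bar R\x_k\x_k^*\bar R.
\]
Here $\kappa=g_k/(1-g_k\Delta)$ if $g_k|\Delta|\le1/2$. Otherwise we set $\kappa=g_k$ and call step $k$ \emph{truncated}. In both cases
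\begin{equation}\label{eq:trunc}
|\kappa-g_k-g_k^2\Delta|\le2g_k^3\Delta^2.
\end{equation}
If no step is truncated, the Sherman--Morrison formula gives $A=R_n^{-1}$. Consider
\begin{gather*}
X_k^{(1)}=\rho_k\tr(R_k-M),\qquad X_k^{(2)}=\rho_k^2\big(\tr R_k^2-\rho_k^{-1}\big),\\
X_k^{(3)}=\rho_k^3\tr R_k^3-\rho_0^3\tr M^3-\sum_{j\le k}g_j^3.
\end{gather*}
All three vanish at $k=0$. Let $k_*$ be the first $k$ with $\max_i|X_k^{(i)}|>1$, and $k_*=\infty$ if there is none. Let $\cE$ be the event that $k_*=\infty$ and no step is truncated. On $\cE$, the matrix $A$ is positive definite and \eqref{eq:b1} holds.

\medskip\noindent\emph{Step 2: one increment.}
Condition on $\x_1,\dots,\x_{k-1}$, and suppose that $k\le k_*$. In this proof, $O(a)$ denotes a variable whose conditional $L^q$ norm is at most $C_qa$ for every $q$. Write $R=R_{k-1}$, $r=\rho_{k-1}\ge2$, $g=g_k\le1$ and $\x=\x_k$. Put
\[
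t_i=\tr R^i,\quad\bar t_i=\tr\bar R^i,\quad Z_i=Z(\bar R^i),\quad v_i=\bar t_i+Z_i,\quad\delta=t_1-\tr M,\quad e=t_2-r^{-1}.
\]
Since $k\le k_*$, we have $|\delta|\le r^{-1}$, $|e|\le r^{-2}$ and $t_3\le2r^{-3}$. The last bound gives $\|R\|\le2/r$, and hence $\bar t_i\le t_i\le(2/r)^i$ for all $i\ge3$. This is why three traces suffice.

Taylor's formula for $u\mapsto\tr(R^{-1}+uI)^{-i}$ at $u=g$ gives
\begin{equation}\label{eq:taylor}
\bar t_i-t_i=-ig\,\bar t_{i+1}+O(g^2r^{-i-2}),\qquad i=1,2,3.
\end{equation}
By Lemma \ref{lem:sphere}, $Z_1=O(r^{-1/2})$ and $Z_i=O(r^{-i})$ for $i=2,3,4$. Together with \eqref{eq:trunc} and \eqref{eq:taylor}, this yields
\begin{gather*}
\Delta=\delta+Z_1+O(g/r)=O(r^{-1/2}),\qquad\kappa-g=g^2(\delta+Z_1)+O(g^3/r)=O(g^2r^{-1/2}),\\
v_2=r^{-1}+e+Z_2+O(r^{-3}),\qquad v_3=t_3+Z_3+O(r^{-4}),\qquad v_4=O(r^{-4}).
\end{gather*}
The exact formulas for the new traces are
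\begin{gather*}
\tr R_k=\bar t_1+\kappa v_2,\qquad\tr R_k^2=\bar t_2+2\kappa v_3+\kappa^2v_2^2,\\
\tr R_k^3=\bar t_3+3\kappa v_4+3\kappa^2v_2v_3+\kappa^3v_2^3.
\end{gather*}
Insert the preceding estimates. The terms $ig\,\bar t_{i+1}$ cancel by \eqref{eq:taylor}. With $\eta_k=g^2r^{-3/2}+g^3r^{-1/2}$, we are left with
\begin{align*}
\tr R_k-t_1&=\frac{g^2}r\delta+\Big(gZ_2+\frac{g^2}rZ_1\Big)+O(\eta_kr^{-1}),\\
\tr R_k^2-t_2&=\frac{g^2}{r^2}+\frac{2g^2}re+2\Big(gZ_3+\frac{g^2}rZ_2\Big)+O(\eta_kr^{-2}),\\
\tr R_k^3-t_3&=\frac{g^3}{r^3}+\frac{3g^2}rt_3+3\Big(gZ_4+\frac{g^2}rZ_3\Big)+O(\eta_kr^{-3}).
\end{align*}
The terms in large parentheses have conditional mean zero. Since $\rho_k=r-g^2$,
\[
\rho_k^i=r^i\Big(1-\frac{ig^2}r+O(g^4r^{-2})\Big),\qquad\rho_k^{-1}=\frac1r+\frac{g^2}{r^2}+O(g^4r^{-3}).
\]
The remaining main terms therefore cancel in the increments of $X^{(i)}$. For $i=1,2,3$,
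\begin{equation}\label{eq:incr}
X_k^{(i)}-X_{k-1}^{(i)}=d_k^{(i)}+O(\eta_k),\qquad d_k^{(i)}=O(gr^{-1}+g^2r^{-1/2}),
\end{equation}
where $d_k^{(i)}$ has conditional mean zero.

\medskip\noindent\emph{Step 3: summation.}
As $g_k^2=\rho_{k-1}-\rho_k$, comparison with an integral gives
\begin{equation}\label{eq:sums}
\sum_kg_k^2\rho_{k-1}^{-3/2}\le2\rho^{-1/2},\qquad\sum_kg_k^2\rho_{k-1}^{-2}\le\rho^{-1}.
\end{equation}
Recall also that $\sum_kg_k^4\le\sum_kg_k^3\le1$. The inequalities of Burkholder and Minkowski, applied to \eqref{eq:incr}, give $\|X^{(i)}_{n\wedge k_*}\|_q\le C_q\rho^{-1/2}$. Hence $\P(k_*\le n)\le C_q\rho^{-q/2}$. Since $\Delta=O(r^{-1/2})$, the probability that some step $k\le k_*$ is truncated is at most $C_q\rho^{-q/2}\sum_kg_k^q$. For $q\ge3$ this is at most $C_q\rho^{-q/2}$. As $q$ is arbitrary, the bound on $\P(\cE^c)$ follows.

\medskip\noindent\emph{Step 4: weighted traces.}
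Let $Y_k=\rho_k\tr BR_k^2$. In the setting of Step 2, write $Y=Y_{k-1}$. For $u\ge0$ and $i=2,3,4$, we have $\tr B(R^{-1}+uI)^{-i}\le CYr^{1-i}$. Also $\|\bar RB\bar R\|_F\le\tr B\bar R^2\le Y/r$. Thus
\[
W_1:=Z(\bar RB\bar R)=O(Yr^{-1}),\qquad W_2:=Z(\bar R^2B\bar R)=O(Yr^{-2}).
\]
The exact formulas are now
\begin{align*}
\tr BR_k&=\tr B\bar R+\kappa(\tr B\bar R^2+W_1),\\
\tr BR_k^2&=\tr B\bar R^2+2\kappa(\tr B\bar R^3+W_2)+\kappa^2v_2(\tr B\bar R^2+W_1).
\end{align*}
Taylor's formula, used as in \eqref{eq:taylor}, gives
\begin{align}
\tr B(R_k-R)&=gW_1+O(g^2r^{-3/2}Y),\label{eq:w1}\\
\tr B(R_k^2-R^2)&=\frac{g^2}{r^2}Y+2gW_2+\frac{g^2}rW_1+O(g^2r^{-5/2}Y).\notag
\end{align}
The second line implies that $Y_k=Y(1+d_k+O(g^2r^{-3/2}))$, where $d_k=O(g/r)$ has conditional mean zero. By the binomial theorem, the conditional mean of $Y_k^q$ is at most $Y^q(1+C_qg^2r^{-3/2})$. By \eqref{eq:sums}, $\|Y_{k\wedge k_*}\|_q\le C_qY_0$ for all $k$.

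Finally, sum \eqref{eq:w1} up to $n\wedge k_*$, using Burkholder's and Minkowski's inequalities and \eqref{eq:sums} once more. This gives $\|\tr B(R_{n\wedge k_*}-M)\|_q\le C_qY_0\rho^{-1/2}$. Since $Y_0=\rho_0\tr BM^2$, we have proved \eqref{eq:b2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}

We apply Proposition \ref{prop:barrier} at a range of real points. For $1\le\ell\le1/\theta$, define
\[
\omega=\frac\ell\theta,\qquad\hat f_i=\frac{f_i}{1+\omega f_i},\qquad\omega'=F_1-\hat F_1,\qquad\hat h_j=\frac{h_j}{1+\omega'h_j},\qquad E_\ell=\frac{\omega-H_1+\hat H_1}\theta.
\]
Here $\hat F_k$ and $\hat H_k$ are the power sums of $\hat f$ and $\hat h$. We have $\hat h_j^{-1}+\hat F_1=c_j^{-1}$. Hence $E_\ell I-\cH$ is exactly the matrix $A$ of Proposition \ref{prop:barrier}, with $M=\theta\diag(\hat f_i)$ and $g_j=\hat h_j/\theta$.

We estimate its parameters uniformly in $\ell$. Since $\omega'=\omega F_2-\omega^2\sum_if_i^3/(1+\omega f_i)$, we have $|\omega'-\omega|\le2\theta\ell^2\le2\theta\omega$. In particular, $\omega/2\le\omega'\le2\omega$. In the same way, $|H_1-\hat H_1-\omega'|\le4\theta\ell^2$. Therefore
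\[
|E_\ell|\le6\ell^2,\qquad\hat F_2\ge F_2-2\omega F_3\ge\tfrac12.
\]
As $\omega f_i$ and $\omega h_j$ are at most $\ell$,
\[
V:=\theta^{-3}\Big(\sum_i\frac{f_i^3}{1+\omega f_i}+\sum_j\frac{h_j^3}{1+\omega h_j}\Big)\ge\frac1{2\ell}.
\]
The inequalities $1/x\ge2-x$ and $1-(1+x)^{-2}\ge x/(1+x)$, valid for $x>0$, give
\[
\rho=\frac{\hat F_2^{-1}-\hat H_2}{\theta^2}\ge\frac{(1-\hat F_2)+(1-\hat H_2)}{\theta^2}\ge\frac{\ell V}2-o(1)\ge\frac{\ell V}4\ge\frac18.
\]
Moreover, $\varsigma^3=\theta^{-3}(\hat F_3/\hat F_2^3+\hat H_3)\le8V\le32\rho/\ell$. Thus $\varsigma^2/\rho\le C\ell^{-2/3}$. The event $\cE_\ell$ supplied by Proposition \ref{prop:barrier} therefore satisfies
\begin{equation}\label{eq:El}
\P(\cE_\ell^c)\le C_q\ell^{-q}\quad\text{for every }q.
\end{equation}
On $\cE_\ell$ we have $\mu_1<E_\ell\le6\ell^2$. This proves the last assertion of the theorem.

Let $w\in\bD$. For real $\mu<E_\ell$, we have $|w-\mu|^{-1}\le C\ell^2(E_\ell-\mu)^{-1}$. On $\cE_\ell$, the resolvent identity and the spectral theorem then give
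\[
|\tr B(G(w)-A^{-1})|\le C\ell^4\tr BA^{-2}.
\]
We also have $0\preceq\theta\Lambda-M\preceq\ell\Lambda^2$ and $\rho_0\tr BM^2\le2\tr B\Lambda^2$. With \eqref{eq:b2} and $\rho\ge1/8$, these bounds yield
\begin{equation}\label{eq:scale}
\|\one_{\cE_\ell}\,m_B(w)\|_q\le C_{q,\bD}\,\ell^4\tr B\Lambda^2.
\end{equation}

Let $\Omega$ be the union of the events $\cE_\ell$ over the dyadic values $\ell=1,2,4,\dots$ with $\ell\le1/\theta$. Applying \eqref{eq:El} at the largest such $\ell$ gives $\P(\Omega^c)\le C_q\theta^q$. Furthermore,
\[
\one_\Omega\le\one_{\cE_1}+\sum_{\ell\ge2}\one_{\cE_\ell}\one_{\cE_{\ell/2}^c}.
\]
By H\"older's inequality, \eqref{eq:scale} and \eqref{eq:El},
\[
\|\one_\Omega\,m_B(w)\|_q\le C\tr B\Lambda^2\Big(1+\sum_{\ell\ge2}\ell^4\,\P(\cE_{\ell/2}^c)^{1/(2q)}\Big)\le C_{q,\bD}\tr B\Lambda^2.
\]
This proves Theorem \ref{thm:local}. \qed

\end{document}
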